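# Optimal Rates for Large Volatility Matrices with Weak Global and Local Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double-POET method of Choi and Kim estimates a covariance matrix made of global factors, local factors and a sparse remainder. Its theory asks only that the sample covariance matrix be accurate entry by entry. We find the minimax rates for the idiosyncratic covariance matrix and its inverse under this condition. The costs of weak global and weak local factors multiply, with exponent 1 in place of the known 5/2. A clipped version of Double-POET attains these rates for a much wider range of factor strengths, and its groups may be unknown and overlapping. After shrinkage, its relative Frobenius error has no term of order $\sqrt p\log p/T$. We also obtain the exact worst-case entrywise rate of Double-POET itself. Finally, we show that the known bound for the inverse covariance matrix fails when global and local loadings are nearly collinear, and we prove a corrected bound.

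## 1 Introduction

Economic panels often contain factors at several levels. Some move every series, while others move only one country or industry (Kose et al., 2003). An estimator of a large covariance matrix has to separate both kinds from each other and from the idiosyncratic errors.

For a single level, the POET method of Fan et al. (2013) combines principal component analysis (PCA) with thresholding. Fan et al. (2018a,b) reduced its analysis to entrywise conditions on pilot estimators. Choi and Kim (2023), henceforth CK, extended this approach to two levels. Suppose that there are $p$ assets and $T$ observations, the groups have size $p^c$, and the global and local eigenvalues have orders $p^{a_1}$ and $p^{ca_2}$. Put
$$\kappa_1=p^{1-a_1},\qquad \kappa_2=p^{c(1-a_2)},\qquad \epsilon\asymp\sqrt{\log p/T},$$
and let $m$ measure the $\ell_q$ sparsity of the idiosyncratic covariance matrix. For known disjoint groups, $a_1>(3+2c)/5$ and $a_2>3/5$, Theorem 3.1 of CK gives the entrywise rate
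$$\omega_{CK}=(\kappa_1\kappa_2)^{5/2}(\epsilon+p^{c-1})+\kappa_2^{5/2}m/p^c .$$
The same rate appears in Choi and Kim (2024), and we know of no better one under these conditions. Oh and Kim (2024) study the detection of unknown groups. Bai and Ng (2023), Choi and Yuan (2024) and Fan et al. (2024) analyze weak factors at a single level, under distributional conditions on the errors.

This paper constructs an estimator with the rate
$$\omega=\kappa_1\kappa_2\,\epsilon+(\kappa_2m/p^c)^{1/q},$$
where the second term is absent for $q=0$. It needs only $a_1>c$ and $a_2>0$, and it does not use the group membership. It therefore also covers unknown, overlapping groups, a problem that CK left open. We prove that $\omega$ cannot be improved, even with independent observations and known groups. For the original Double-POET, the exact worst-case rate turns out to be
$$\omega_D=\kappa_1\kappa_2\,\epsilon+\kappa_1p^{c-1}+\kappa_2m/p^c .$$
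So the new estimator gains even when all factors are strong. We also identify a term that is missing from the bound of CK on the inverse covariance matrix.

Several ingredients come from earlier work. Alternating PCA with geometrically decreasing thresholds is due to Netrapalli et al. (2014); see also Cai et al. (2021) and the bias correction of Zhang et al. (2022). The noisy bound of Netrapalli et al. concerns one low-rank component and grows with its rank, which diverges here. Thresholding before PCA is used in sparse PCA (Deshpande and Montanari, 2016). Our perturbation lemma is a relative of those in Fan et al. (2018b) and Cape et al. (2019). Eigenvalue shrinkage appears in Wang and Fan (2017) and Donoho et al. (2018), and lower bounds based on rare shocks in Devroye et al. (2016).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

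## 2 Model Setup and Estimation Procedure

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, Frobenius and entrywise norms. The largest $\ell_1$ and $\ell_2$ norms of a row are $\|A\|_\infty$ and $\|A\|_{2,\infty}$. The relative Frobenius norm is $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$. For symmetric $A$, $\mathcal P_r(A)$ is the part of its spectral decomposition that belongs to the $r$ largest eigenvalues. The relation $a\lesssim b$ means $a\le Cb$ with $C$ free of $p$ and $T$.

### 2.1 Multi-Level Factor Model

We observe $y_t=BG_t+\Lambda F_t+u_t\in\mathbb R^p$ for $t=1,\dots,T$. The global factors $G_t$, the local factors $F_t$ and the errors $u_t$ are mutually uncorrelated, and the factors have identity covariance. Hence
$$\Sigma=\operatorname{cov}(y_t)=L_1+L_2+\Sigma_u,\qquad L_1=BB',\quad L_2=\Lambda\Lambda'.$$
Let $k,r\ge1$ be the ranks of $L_1,L_2$, and let $P_1,P_2$ be the orthogonal projections on their column spaces. The sine of the smallest angle between these spaces is
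$$\theta=(1-\|P_1P_2\|^2)^{1/2}.$$

In the *national model* of CK, the assets form $J$ known disjoint groups, and $\Lambda=\operatorname{diag}(\Lambda^1,\dots,\Lambda^J)$ with $\Lambda^j$ of rank $r_j$. Our main theorem asks only that the rows of $L_2$ be sparse.

### 2.2 Clipped Double-POET Procedure

Let $\widehat\Sigma$ be the sample covariance matrix, or any other symmetric pilot estimator. *Thresholding at level $\tau$* means any rule that sends $x$ to zero when $|x|<\tau$ and never moves $x$ by more than $\tau$.

Double-POET takes $\widehat L_1=\mathcal P_k(\widehat\Sigma)$. It forms a block diagonal $\widehat L_2$ by applying $\mathcal P_{r_j}$ to the $j$th diagonal block of $\widehat\Sigma-\widehat L_1$. It then thresholds the off-diagonal entries of $R=\widehat\Sigma-\widehat L_1-\widehat L_2$ at the levels $\tau(R_{ii}R_{jj})^{1/2}$. This gives $\widehat\Sigma_u^{\mathcal D}$ and $\widehat\Sigma^{\mathcal D}=\widehat L_1+\widehat L_2+\widehat\Sigma_u^{\mathcal D}$.

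Each of these PCA steps is biased by the components below it. Those components have few large entries in each row, so we clip them. Define entrywise
$$\operatorname{clip}_\tau(x)=\max\{-\tau,\min(x,\tau)\},\qquad \operatorname{soft}_\tau(x)=x-\operatorname{clip}_\tau(x).$$
Let $d$ be an upper bound on the variances. Given a symmetric matrix $X$, a rank $r$ and levels $\eta,\tau>0$, let $H$ be the least nonnegative integer with $2^H\tau\ge2d$. Put $\rho_\ell=2^{H-\ell}\tau$ and $M_0=0$, and iterate
$$M_{\ell+1}=\mathcal P_r\Big(M_\ell+\operatorname{clip}_{\rho_\ell}\big(\operatorname{soft}_\eta(X)-M_\ell\big)\Big),\qquad \ell=0,\dots,H .$$
Denote $M_{H+1}$ by $\mathcal C(X;r,\eta,\tau)$. With tuning parameters $\epsilon,\tau_1,\tau_2$, the Clipped Double-POET estimator is computed in four steps.

1. Estimate the global part by $\widehat L_1=\mathcal C(\widehat\Sigma;k,\epsilon,\tau_1)$.
2. Estimate the local part by $\widehat L_2=\mathcal C(\widehat\Sigma-\widehat L_1;r,\tau_1,\tau_2)$.
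3. Threshold the off-diagonal entries of $R=\widehat\Sigma-\widehat L_1-\widehat L_2$ at level $\tau_2$, and call the result $\widehat\Sigma_u^{\mathcal C}$.
4. Set $\widehat\Sigma^{\mathcal C}=\widehat L_1+\widehat L_2+\widehat\Sigma_u^{\mathcal C}$.

The soft thresholding in Step 2 removes the noise outside the support of $L_2$. This is why no membership is needed.

Write $s_1=p^{a_1}$ and $s_2=p^{ca_2}$ for the factor strengths. For the relative Frobenius loss we also use the shrunken estimator
$$\widehat\Sigma^{\mathcal S}=\frac{\widehat L_1}{1+s_1\tau_1^2}+\frac{\widehat L_2}{1+s_2\tau_2^2}+\widehat\Sigma_u^{\mathcal C}.$$

## 3 Asymptotic Properties

Put $n=p^c$, so that $\kappa_1=p/s_1$ and $\kappa_2=n/s_2$.

**Assumption 3.1.** For constants $d\ge1$, $q\in[0,1)$, $0<c<a_1\le1$ and $0<a_2\le1$:

(i) For $h=1,2$, the nonzero eigenvalues of $L_h$ are at least $s_h/d$. Each row of $L_2$ has at most $dn$ nonzero entries.

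(ii) $\max_i\Sigma_{ii}\le d$, $\lambda_{\min}(\Sigma_u)\ge1/d$ and $\max_i\sum_j|\sigma_{u,ij}|^q\le m$, where $1\le m=o(s_2)$ and $0^0=0$.

Our upper bounds hold deterministically on the event
$$\mathcal E=\{\|\widehat\Sigma-\Sigma\|_{\max}\le\epsilon\}.$$

**Remark 3.1.** Assumption 3.1(iii) of CK says that $\mathcal E$ has probability as close to one as desired when $\epsilon=C_0\sqrt{\log p/T}$ and $C_0$ is large. Their other conditions, with the bounded variances of their Section 2.2, imply Assumption 3.1. We need no gaps between the nonzero eigenvalues and no bound on the numbers of factors. Groups may overlap. For example, a balanced country-by-industry design with unit loadings and groups of size $n$ gives $L_2$ the nonzero eigenvalues $n$ and $2n$.

**Theorem 3.1.** *Let Assumption 3.1 hold, and put*
$$\omega=p^{(1-a_1)+c(1-a_2)}\,\epsilon+(m/p^{ca_2})^{1/q},$$
*where the second term is zero if $q=0$. Suppose that $m\omega^{1-q}=o(1)$. Take $\tau_1=\sqrt K\,\omega/\kappa_2$ and $\tau_2=K\omega$, with a constant $K$ that is large enough in terms of $d$ and $q$. Then, for all large $p$, on $\mathcal E$,*
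$$\|\widehat\Sigma_u^{\mathcal C}-\Sigma_u\|_{\max}+\|\widehat\Sigma^{\mathcal C}-\Sigma\|_{\max}\lesssim\omega,\tag{3.1}$$
$$\|\widehat\Sigma_u^{\mathcal C}-\Sigma_u\|+\|(\widehat\Sigma_u^{\mathcal C})^{-1}-\Sigma_u^{-1}\|\lesssim m\omega^{1-q},\tag{3.2}$$
$$\|(\widehat\Sigma^{\mathcal C})^{-1}-\Sigma^{-1}\|\lesssim m\omega^{1-q}+\omega\min\{\|\Sigma_u\|^{1/2}/\theta,\ \sqrt{s_2}\},\tag{3.3}$$
$$\|\widehat\Sigma^{\mathcal C}-\Sigma\|_\Sigma\lesssim\sqrt m\,\omega^{1-q/2}+Q\omega^2,\tag{3.4}$$
$$\|\widehat\Sigma^{\mathcal S}-\Sigma\|_\Sigma\lesssim\sqrt m\,\omega^{1-q/2},\tag{3.5}$$
*where $Q=\sqrt{k/p}\,s_1/\kappa_2^2+\sqrt{r/p}\,s_2\lesssim\sqrt{s_1}$. If $\theta$ is bounded away from zero, the right side of (3.3) has order $m\omega^{1-q}$.*

**Remark 3.2.** The relative Frobenius bound of CK equals $m\omega_{CK}^{1-q}+\sqrt p\,\omega_{CK}^2$ up to constants, and it assumes $a_1,a_2>3/4$. Consider strong factors ($a_1=a_2=1$), $q=0$ and bounded $m$. Their bound then vanishes only if $1/4<c<3/4$ and $\sqrt p\log p=o(T)$. In contrast, (3.1), (3.2) and (3.5) have order $\sqrt{\log p/T}$ for every $c\in(0,1)$, provided $\log p=o(T)$. This is the rate for sparse covariance estimation without any factors (Cai and Zhou, 2012).

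**Remark 3.3.** For $\epsilon\asymp\sqrt{\log p/T}$, the procedure uses $O(\log T)$ spectral decompositions. As in CK, the tuning depends on the exponents and the sparsity. The ranks need not be known: on $\mathcal E$, each projection in Step $h$ keeps exactly the eigenvalues above $s_h/(2d)$.

### 3.1 Minimax Optimality

Fix a partition into groups with sizes in $[n,2n]$, and let $\epsilon=C_0\sqrt{\log p/T}$ with $C_0$ large. Let $\mathcal F$ consist of the national models on this partition, with i.i.d. observations, such that:

- Assumption 3.1 holds with a given $d\ge9$;
- $k=r_j=1$ and $\theta\ge1/2$;
- the sample covariance matrix satisfies $\Pr(\mathcal E)\ge1-2/p$.

Call $\delta$ a *lower rate* for a loss if there is a constant $c_0>0$ with the following property. For all large $p$, every estimator based on $y_1,\dots,y_T$ has loss at least $c_0\delta$, with probability at least $1/3$, under some member of $\mathcal F$.

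**Theorem 3.2.** *Suppose that $m\ge4$ and $m\omega^{1-q}=o(1)$.*

*(i) For $\Sigma_u$, $\omega$ is a lower rate in the entrywise norm. For $\Sigma_u$ and for $\Sigma_u^{-1}$, $m\omega^{1-q}$ is a lower rate in the operator norm.*

*(ii) Suppose also that the first term of $\omega$ is at least the second, as is always so for $q=0$. Then $m\omega^{1-q}$ is a lower rate for $\Sigma^{-1}$ in the operator norm. If moreover $a_1=a_2=1$, then $\sqrt m\,\omega^{1-q/2}$ is a lower rate for $\Sigma$ in the relative Frobenius norm.*

**Remark 3.4.** The range of Assumption 3.1 is also sharp: if $a_1\le c$ or $m\ge s_2$, then $\Sigma$ need not determine $\Sigma_u$. Furthermore, Theorem 3.2 holds with $T^{-1/2}$ in place of $\epsilon$ when the condition on $\Pr(\mathcal E)$ is replaced by bounded fourth moments. Both claims are proved in Appendix A.2. Under bounded fourth moments, robust pilots have entrywise error $O_P(\sqrt{\log p/T})$ (Fan et al., 2018b). These rates are therefore optimal in that class up to a factor $\sqrt{\log p}$.

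### 3.2 The Exact Rate of Double-POET

The next theorem sharpens the result of CK for their own estimator. It also shows that the bias removed by clipping is real. Its trace condition follows from the fixed $r_j$ and the order $\|L_2\|=O(s_2)$ used by CK.

**Theorem 3.3.** *Consider a national model that satisfies Assumption 3.1, with group sizes at most $dn$ and $\operatorname{tr}(\Lambda^j\Lambda^{j\prime})\le ds_2$. Put*
$$\omega_D=\kappa_1\kappa_2\epsilon+n/s_1+m/s_2 .$$

*(i) Let $m\omega_D^{1-q}=o(1)$ and $\tau=K\omega_D$, with $K$ a large constant. For all large $p$, on $\mathcal E$, Double-POET satisfies (3.1)–(3.4) with $\omega_D$ in place of $\omega$.*

*(ii) If $m\ge4$ and $d\ge9$, there are such models in which $\|\widehat\Sigma_u^{\mathcal D}-\Sigma_u\|_{\max}\gtrsim n/s_1+m/s_2$, even for the exact input $\widehat\Sigma=\Sigma$.*

The models used to prove Theorem 3.2 also meet these conditions. Hence none of the three terms of $\omega_D$ can be reduced.

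### 3.3 The Angle between the Global and Local Loadings

Theorem 3.1 of CK bounds the error for $\Sigma^{-1}$ by $m\omega_{CK}^{1-q}$, with no condition on $\theta$. We now show that a dependence on $\theta$ is unavoidable, even for Gaussian data.

**Theorem 3.4.** *Let the groups have a common size $n$ divisible by 4. Let $\Lambda^j=\mathbf 1_n$, $\Sigma_u=I$ and $k=1$, and let the $y_t$ be i.i.d. $N(0,\Sigma)$. For large $p$ and each $\vartheta\in[n^{-1/2},1]$, there is a finite family of vectors $B$ with $\|B\|_{\max}\le2$, $p\le\|B\|^2\le2p$ and $\theta\asymp\vartheta$, such that every estimator $\widehat\Omega$ satisfies*
$$\max_B\ \Pr\Big(\|\widehat\Omega-\Sigma^{-1}\|\ge c_0\min\{1,(\vartheta\sqrt T)^{-1}\}\Big)\ge\frac12 .$$
*Here $c_0>0$ is an absolute constant.*

For these models, (3.3) has order $\vartheta^{-1}\sqrt{\log p/T}$. Whenever this tends to zero, it is sharp up to $\sqrt{\log p}$.

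Now take $T=n=\sqrt p$ and $\vartheta=n^{-1/2}$. All conditions of CK hold with $q=0$ and $m=1$, and $\omega_{CK}\to0$. Yet no estimator of $\Sigma^{-1}$ is consistent along every such sequence of models. Their bound on $\Sigma^{-1}$ therefore cannot hold as stated. The difficult case is a natural one, since all market and country loadings are close to one.

## 4 Conclusion

When the sample covariance matrix is known only to be entrywise accurate, weak global and local factors cost exactly $\kappa_1\kappa_2$ in the estimation of $\Sigma_u$. Clipped Double-POET attains the resulting rates without knowing the groups. Estimation of $\Sigma^{-1}$ depends in addition on the angle between the two loading spaces.

Some questions remain. The proof of Theorem 3.2 uses rare large shocks, so faster rates may be possible for Gaussian data with weak factors. We have not shown that (3.5) is optimal for weak factors, or that (3.3) and (3.5) are optimal when the second term of $\omega$ dominates. We claim no optimality for $\Sigma$ in the entrywise norm, where the pilot already has error $\epsilon$. Data-driven tuning and numerical performance are not studied here.

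## A Appendix

Throughout, $p$ is large. We repeatedly use
$$s_2\le n=o(s_1),\qquad \|\Sigma_u\|\le\|\Sigma_u\|_\infty\le dm,\qquad m\le s_2\omega^q .$$

### A.1 Proof of Theorem 3.1

The proof rests on three lemmas. The constants in the first depend on neither the dimension, the rank nor the condition number.

**Lemma A.1.** *Let $L\succeq0$ have rank $r\ge1$, nonzero eigenvalues at least $s$, and diagonal entries at most $d$. Put $\mu=\sqrt{d/s}$. Let $Z=Z_1+Z_2$, with $Z_1,Z_2$ symmetric and*
$$\nu:=\|Z_1\|_\infty+\|Z_2\|+\mu^{-1}\|Z_2\|_{2,\infty}\le s/4 .$$
*Write $\widehat L=\mathcal P_r(L+Z)=UDU'$ with $U'U=I_r$ and $D$ diagonal, and put $z_i=\|e_i'ZU\|$. Then $D\succeq(3s/4)I$, $\|\widehat L-L\|\le2\|Z\|$, $\|U\|_{2,\infty}\le2\mu$, and*
$$|\widehat L_{ij}-L_{ij}|\le5\mu^2\|Z\|+2\mu(z_i+z_j)\le13\,d\nu/s.\tag{A.1}$$

*Proof.* We have $\|Z\|\le\nu$. By Weyl's inequality, the top $r$ eigenvalues of $L+Z$ are at least $3s/4$, and the others have modulus at most $\|Z\|$. This gives the first two claims.

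Let $P$ project on the column space of $L$. Since $sP\preceq L$, we have $\|P\|_{2,\infty}\le\mu$. The eigenvalue equation reads
$$U=V+ZUD^{-1},\qquad V:=LUD^{-1}=PV.\tag{A.2}$$
It gives $\|V\|\le4/3$, and hence $\|V\|_{2,\infty}\le4\mu/3$. With $x=\|U\|_{2,\infty}$,
$$z_i\le\|Z_1\|_\infty x+\|Z_2\|_{2,\infty}\le\nu\max(x,\mu).$$
So (A.2) yields $x\le4\mu/3+\max(x,\mu)/3$. Therefore $x\le2\mu$ and $z_i\le2\mu\nu\le\mu s/2$.

Substituting (A.2) in $UDU'$ gives
$$\widehat L-L=(VDV'-L)+VU'Z+ZUV'+ZUD^{-1}U'Z .$$
This identity shows that $\|VDV'-L\|\le(2+\frac83+\frac13)\|Z\|=5\|Z\|$. Since $VDV'-L=P(VDV'-L)P$, its entries are at most $5\mu^2\|Z\|$ in modulus. The other three terms contribute at most
$$\tfrac43\mu(z_i+z_j)+\tfrac{4}{3s}z_iz_j\le2\mu(z_i+z_j)$$
to entry $(i,j)$. Together with $z_i\le2\mu\nu$, this proves (A.1). ∎

**Lemma A.2.** *Let $L$ be as in Lemma A.1, with at most $N$ nonzero entries in each row. Let $X=L+S+E$, with $S,E$ symmetric and $\|E\|_{\max}\le\eta$. Put $\phi(\rho)=\max_i\sum_j\min(|S_{ij}|,\rho)$. If $0<\tau\le d$ and*
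$$N\eta+\phi(\tau)\le\frac{s\tau}{104d},\tag{A.3}$$
*then $\widehat L=\mathcal C(X;r,\eta,\tau)$ is positive semidefinite of rank $r$, and*
$$\|\widehat L-L\|_{\max}\le\tau/4,\qquad\|\widehat L-L\|\le s\tau/(26d).$$

*Proof.* Since $s\le\|L\|_\infty\le Nd$, (A.3) gives $\eta\le\tau/104$. Since $\phi(\rho)/\rho$ is nonincreasing, (A.3) remains true with any $\rho\ge\tau$ in place of $\tau$.

Put $E_0=\operatorname{soft}_\eta(L+E)-L$. It vanishes wherever $L$ does, and $\|E_0\|_{\max}\le2\eta$. Hence $\|E_0\|_\infty\le2N\eta$. Soft thresholding is 1-Lipschitz, so
$$\operatorname{soft}_\eta(X)=L+E_0+S_0\quad\text{with}\quad|S_{0,ij}|\le|S_{ij}|.$$

We prove by induction that $\|M_\ell-L\|_{\max}\le\rho_\ell/2$. This holds for $\ell=0$, because $2d\le\rho_0<4d$. Suppose it holds for some $\ell\le H$. Then $W=L+E_0-M_\ell$ has entries of modulus at most $\rho_\ell$, so clipping leaves $W$ unchanged. Thus $M_{\ell+1}=\mathcal P_r(L+Z)$, where
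$$Z=E_0+\operatorname{clip}_{\rho_\ell}(W+S_0)-\operatorname{clip}_{\rho_\ell}(W).$$
The difference of the clipped matrices has entries of modulus at most $\min(|S_{ij}|,2\rho_\ell)$. Therefore
$$\|Z\|_\infty\le2N\eta+2\phi(\rho_\ell)\le\frac{s\rho_\ell}{52d}\le\frac s4 .$$
Lemma A.1 with $Z_2=0$ gives $\|M_{\ell+1}-L\|_{\max}\le\rho_\ell/4$, which completes the induction. At $\ell=H$ we have $\rho_H=\tau$, and Lemma A.1 gives all the claims. ∎

The third lemma passes from the factor components to the final estimators. It serves both procedures.

**Lemma A.3.** *Let Assumption 3.1 hold, and let $\delta>0$ satisfy $m\delta^{1-q}=o(1)$. Let $\widehat L_h\succeq0$ have the same rank as $L_h$, and suppose that*
$$\|\widehat\Sigma-\Sigma\|_{\max}+\sum_{h=1}^2\|\widehat L_h-L_h\|_{\max}\le\delta,\qquad
\|\widehat L_1-L_1\|\lesssim\frac{s_1\delta}{\kappa_2},\qquad\|\widehat L_2-L_2\|\lesssim s_2\delta .$$
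*Obtain $\widetilde\Sigma_u$ by thresholding the off-diagonal entries of $R=\widehat\Sigma-\widehat L_1-\widehat L_2$ symmetrically, at levels in $[2\delta,C\delta]$. Then $\widetilde\Sigma_u$ and $\widetilde\Sigma=\widehat L_1+\widehat L_2+\widetilde\Sigma_u$ satisfy (3.1)–(3.4) with $\delta$ in place of $\omega$.*

*Moreover, put $x_1=\sqrt{s_1}\,\delta/\kappa_2$ and $x_2=\sqrt{s_2}\,\delta$. If $\gamma_h^{-1}-1\asymp x_h^2$, then*
$$\|\gamma_1\widehat L_1+\gamma_2\widehat L_2+\widetilde\Sigma_u-\Sigma\|_\Sigma\lesssim\sqrt m\,\delta^{1-q/2}.$$

*Proof.* **Idiosyncratic part.** We have $\|R-\Sigma_u\|_{\max}\le\delta$. An off-diagonal entry with $|\sigma_{u,ij}|<\delta$ is therefore estimated by zero. Every other entry has error at most $(1+C)\delta$. Hence $|\widetilde\sigma_{u,ij}-\sigma_{u,ij}|\lesssim\min(|\sigma_{u,ij}|,\delta)$, which gives (3.1) and
$$\|\widetilde\Sigma_u-\Sigma_u\|_\infty\lesssim m\delta^{1-q},\qquad\|\widetilde\Sigma_u-\Sigma_u\|_F^2\lesssim pm\delta^{2-q}.\tag{A.4}$$
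In particular $\widetilde\Sigma\succeq\widetilde\Sigma_u\succeq I/(2d)$, and (3.2) follows.

**Square roots and projections.** Fix $h$ and drop it from the matrices. Put $A=L^{1/2}$, $\widehat A=\widehat L^{1/2}$, $\Xi=\widehat A-A$ and $\Delta=\widehat L-L$. Let $\widehat P$ project on the column space of $\widehat L$. By Weyl's inequality, the nonzero eigenvalues of $\widehat L$ are at least $s_h/(2d)$.

Since $\Delta=\widehat A\Xi+\Xi A$ and $(I-\widehat P)\Xi(I-P)=0$, differentiating $e^{-u\widehat A}\Xi e^{-uA}$ in $u$ shows that
$$\Xi=\int_0^\infty e^{-u\widehat A}\Delta e^{-uA}\,du .$$
Also $\Delta=\widehat P\Delta+(I-\widehat P)\Delta P$, so the integrand has norm at most $2\|\Delta\|e^{-u\sqrt{s_h/(2d)}}$. Thus
$$\|\Xi_h\|\lesssim x_h.\tag{A.5}$$
With $L^+$ the pseudoinverse, $(I-\widehat P)P=-(I-\widehat P)\Delta L^+$ and $\widehat P(I-P)=\widehat L^+\Delta(I-P)$. Hence $\|\widehat P_h-P_h\|\lesssim\delta$.

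**Inverse.** For a unit vector $v$, put $w=\Sigma^{-1}v$. Then $w'\Sigma w\le d$. So $\|A_2w\|^2\le d$, and $\|Mw\|^2\le d\|M\|$ whenever $0\preceq M\preceq\Sigma$. The definition of $\theta$ and the bound $\|L_2+\Sigma_u\|\lesssim n$ now give
$$\theta\|L_hw\|\le\|L_1w+L_2w\|=\|v-\Sigma_uw\|\lesssim\|\Sigma_u\|^{1/2},$$
$$\|L_1w\|=\|v-(L_2+\Sigma_u)w\|\lesssim\sqrt n .$$
Since $\|A_hw\|\le\sqrt{d/s_h}\,\|L_hw\|$, we obtain
$$\|\Sigma^{-1}A_h\|\lesssim\frac{\|\Sigma_u\|^{1/2}}{\theta\sqrt{s_h}},\qquad\|\Sigma^{-1}A_1\|\lesssim\sqrt{n/s_1},\qquad\|\Sigma^{-1}A_2\|\lesssim1.\tag{A.6}$$
The same argument bounds $\|\widetilde\Sigma^{-1}\widehat A_h\|$, with $\theta$ replaced by $\widehat\theta=(1-\|\widehat P_1\widehat P_2\|^2)^{1/2}$. Next,
$$\Sigma^{-1}-\widetilde\Sigma^{-1}=\widetilde\Sigma^{-1}\Big[\widetilde\Sigma_u-\Sigma_u+\sum_h(\widehat A_h\Xi_h+\Xi_hA_h)\Big]\Sigma^{-1}.$$
By (A.4) and (A.5), its norm is at most a constant times
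$$m\delta^{1-q}+\sum_hx_h\big(\|\widetilde\Sigma^{-1}\widehat A_h\|+\|\Sigma^{-1}A_h\|\big).$$
The last two bounds in (A.6) make the sum $\lesssim\sqrt{s_2}\,\delta$.

For a unit vector $w$ in the column space of $\widehat L_1$,
$$\|(I-\widehat P_2)w\|\ge\|(I-P_2)P_1w\|-O(\delta)\ge\theta-C'\delta .$$
Hence $\widehat\theta\ge\theta-C'\delta$. If $\theta\ge2C'\delta$, the first bound in (A.6) makes the sum $\lesssim\|\Sigma_u\|^{1/2}\delta/\theta$. If $\theta<2C'\delta$, this last quantity is bounded below while both inverses are bounded, so it again bounds the error. This proves (3.3).

**Relative Frobenius norm.** Let $k_h$ be the rank of $L_h$. Taking traces gives $k_h\le d^2p/s_h$. Thus $\sqrt{k_h/p}\,x_h\lesssim\delta$ and $Q\lesssim\sqrt{s_1}$. For $\gamma\in[0,1]$, the matrix
$$\gamma\widehat L_h-L_h=\gamma(A_h\Xi_h+\Xi_hA_h+\Xi_h^2)-(1-\gamma)L_h$$
has rank at most $2k_h$. Since $\|\Sigma^{-1/2}A_h\|\le1$,
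$$\|\gamma\widehat L_h-L_h\|_\Sigma\lesssim\sqrt{k_h/p}\,\big[\gamma(x_h+x_h^2)+1-\gamma\big].$$
For $\gamma=1$, the sum over $h$ is $\lesssim\delta+Q\delta^2$. For $\gamma=\gamma_h$, the bracket is $\lesssim x_h$, because $x^2/(1+x^2)\le x$. The sum is then $\lesssim\delta$. Finally, (A.4) gives $\|\widetilde\Sigma_u-\Sigma_u\|_\Sigma\lesssim\sqrt m\,\delta^{1-q/2}$, and $\delta\le\sqrt m\,\delta^{1-q/2}$. ∎

**Proof of Theorem 3.1.** For Step 1, apply Lemma A.2 with $L=L_1$, $S=L_2+\Sigma_u$, $s=s_1/d$ and $N=p$. Here $\phi(\rho)\le dn\rho+m\rho^{1-q}$. Using $m\le s_2\omega^q$,
$$\frac{p\epsilon+\phi(\tau_1)}{s_1\tau_1}\le\frac1{\sqrt K}+\frac{dn}{s_1}+\frac{m\kappa_2^q}{s_1\omega^q}\le\frac1{\sqrt K}+\frac{(d+1)n}{s_1}.$$
So (A.3) holds for large $K$ and $p$. Hence $\|\widehat L_1-L_1\|_{\max}\le\tau_1/4$ and $\|\widehat L_1-L_1\|\le s_1\tau_1$.

For Step 2, take $L=L_2$, $S=\Sigma_u$, $s=s_2/d$ and $N=dn$. For $K\ge16$, the noise $E=\widehat\Sigma-\Sigma-(\widehat L_1-L_1)$ satisfies $\|E\|_{\max}\le\epsilon+\tau_1/4\le\tau_1/2$. Moreover,
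$$\frac{dn\tau_1+m\tau_2^{1-q}}{s_2\tau_2}=\frac d{\sqrt K}+\frac m{s_2(K\omega)^q}.$$
The last term is at most $K^{-q}$ if $q>0$, and it is $o(1)$ if $q=0$. So (A.3) holds again. Hence $\|\widehat L_2-L_2\|_{\max}\le\tau_2/4$ and $\|\widehat L_2-L_2\|\le s_2\tau_2$.

Since $\tau_1\le\tau_2/2$, Lemma A.3 applies with $\delta=\tau_2/2$, and $s_h\tau_h^2\asymp x_h^2$. This gives (3.1)–(3.5). The last assertion follows from $\|\Sigma_u\|\le dm$. ∎

### A.2 Proof of Theorem 3.2

Call a triple $(B,\Lambda,\Sigma_u)$ *admissible* if it meets the first two conditions in the definition of $\mathcal F$.

**Lemma A.4.** *Let two admissible triples have covariance matrices $\Sigma_0$ and $\Sigma_0+\Gamma$, where $\Gamma\succeq0$ and $\|\Gamma\|_{\max}\le\epsilon/2$. Then they belong to two members of $\mathcal F$ whose sample laws are within total variation distance $1/p$.*

*Proof.* With $\pi=1/(pT)$, take the laws
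$$N(0,\Sigma_0)\qquad\text{and}\qquad(1-\pi)N(0,\Sigma_0)+\pi N(0,\Sigma_0+\Gamma/\pi).$$
They have the required covariances, and their $T$-fold products are within distance $T\pi=1/p$.

Under the first law, Bernstein's inequality and a union bound give $\|\widehat\Sigma-\Sigma_0\|_{\max}\le\epsilon/2$ with probability at least $1-1/p$. This uses that $C_0$ is large and that $\log p=o(T)$, which follows from $\omega\to0$. Under the second law the same event has probability at least $1-2/p$. In both cases it implies $\mathcal E$.

It remains to exhibit the factors. Let $y$ be centered with covariance $\Sigma=WW'$, where $W=(B,\Lambda,\Sigma_u^{1/2})$. With an independent standard normal vector $\xi$, put $z=W'\Sigma^{-1}y+(I-W'\Sigma^{-1}W)\xi$. Then $\operatorname{cov}(z)=I$ and $y=Wz$, which is the factor model. ∎

By the triangle inequality, under one of these two members any estimator errs by at least half the distance between the two targets, with probability at least $(1-1/p)/2\ge1/3$. So it suffices to construct well separated pairs.

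**The basic family.** Split the first group into a set $I_1$ of its first $N\le s_2/2$ assets and the remainder $I_2$. Let $I_3$ contain all other assets. Let $v_i$ be the indicator of $I_i$, scaled to unit length. For $j\ge2$, fix a vector $\Lambda^j$ of squared norm $s_2$ whose entries sum to zero and have modulus at most 2.

For $\alpha\in[0,1/2]$ and $\zeta=\alpha s_2/n$, put
$$B=\sqrt{n(1-\zeta)}\,v_2+\sqrt{\frac{s_1}{1-\zeta}}\,v_3,\qquad
\Lambda^1=\sqrt{\frac N{1+\alpha}}\,v_1+\sqrt{s_2(1+\alpha)}\,v_2,\qquad
\Sigma_u=I+\frac{N\alpha}{1+\alpha}v_1v_1'.\tag{A.7}$$
Since $|I_2|\ge n/2$ and $|I_3|\ge p/2$, all variances are at most 9. Since $\|P_2B\|^2\le n$ and $\|B\|^2\ge s_1$, we have $\theta\to1$. So the triple is admissible whenever $2+N\alpha^q\le m$.

Call its covariance matrix $\Sigma_\alpha$. The span of $v_1,v_2,v_3$ is invariant under $\Sigma_\alpha$, which acts there as
$$\begin{pmatrix}1+N&\sqrt{Ns_2}&0\\ \sqrt{Ns_2}&1+n+s_2&\sqrt{ns_1}\\0&\sqrt{ns_1}&1+s_1+g\end{pmatrix},\qquad g=\frac{s_1\zeta}{1-\zeta}.\tag{A.8}$$
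On the orthogonal complement, $\Sigma_\alpha$ does not depend on $\alpha$. Consequently
$$\Sigma_\alpha-\Sigma_0=gv_3v_3'\succeq0,\qquad\|\Sigma_\alpha-\Sigma_0\|_{\max}\le\frac{4\alpha}{\kappa_1\kappa_2}.\tag{A.9}$$

In the two cases below, $N=\lfloor m\omega^{-q}/2\rfloor$. Then $N\asymp m\omega^{-q}$, $N\le s_2/2$ and $2+N\omega^q\le m$.

**Case 1: the first term of $\omega$ is at least the second.** Take $\alpha=\kappa_1\kappa_2\epsilon/8\asymp\omega$. By (A.9), Lemma A.4 applies to $\Sigma_0$ and $\Sigma_\alpha$. The two matrices $\Sigma_u$ differ by order $\omega$ entrywise. They and their inverses differ by order $N\alpha\asymp m\omega^{1-q}=o(1)$ in the operator norm. This proves (i) in this case.

For $\Sigma^{-1}$, Schur complements in (A.8) give
$$\psi_\alpha:=\frac1{v_1'\Sigma_\alpha^{-1}v_1}=1+N-\frac{Ns_2}{V_\alpha},\qquad V_\alpha=1+n+s_2-\frac{ns_1}{1+s_1+g}.$$
Here $V_0=s_2+1+o(1)$, so $1\le\psi_0\le2$. Since $g/(s_1+g)=\zeta$,
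$$V_\alpha-V_0=\frac{ns_1g}{(1+s_1)(1+s_1+g)}\sim n\zeta=\alpha s_2 .$$
Hence $\psi_\alpha-\psi_0=Ns_2(V_\alpha-V_0)/(V_0V_\alpha)\sim N\alpha$. It follows that
$$\|\Sigma_\alpha^{-1}-\Sigma_0^{-1}\|\ge\psi_0^{-1}-\psi_\alpha^{-1}\gtrsim m\omega^{1-q}.$$

Now let $a_1=a_2=1$, so that $\omega\asymp\epsilon$. Let $\Gamma$ be block diagonal with $\lfloor p/N\rfloor$ blocks $(\epsilon/2)\mathbf 1_N\mathbf 1_N'$, and zero elsewhere. Adding $\Gamma$ to $\Sigma_u$ in the model $\alpha=0$ gives an admissible triple, and Lemma A.4 applies.

The rank of $L_1+L_2$ is at most $1+p/n\le1+p/(2N)$. So the range of $\Gamma$ meets the kernel of $L_1+L_2$ in dimension at least $p/(4N)$. On this intersection, $\Sigma_0$ is the identity and $\Gamma$ is multiplication by $N\epsilon/2$. Therefore
$$\|\Gamma\|_{\Sigma_0}^2\ge N\epsilon^2/16\asymp m\omega^{2-q}.$$
Since $\Sigma_0\preceq\Sigma_0+\Gamma\preceq2\Sigma_0$, the two relative norms agree within a factor of 2. This proves (ii).

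**Case 2: the second term of $\omega$ is larger.** Then $\omega^q\le2m/s_2$, so $N\ge s_2/9$. Take $B=\sqrt{s_1}\,v_3$ and $\alpha=\omega$. The choices
$$(\Lambda^1,\Sigma_u)=\big(\sqrt{N(1+\alpha)}\,v_1,\ I\big)\qquad\text{and}\qquad\big(\sqrt N\,v_1,\ I+N\alpha v_1v_1'\big)\tag{A.10}$$
are admissible and give the same $\Sigma$. They are separated as in Case 1, which completes the proof of (i). ∎

**Proof of Remark 3.4.** If $a_1\le c$, delete the $v_3$ term from $B$ in (A.7), and take $N=1$ and $\alpha\in\{0,1/2\}$. Then $\|B\|^2\ge n/2\ge s_1/2$, and the two triples have the same $\Sigma$ but different $\Sigma_u$. If $m\ge s_2$, use (A.10) with $N=\lfloor s_2/2\rfloor$ and $\alpha=1/2$.

For bounded fourth moments, repeat the constructions with $\epsilon=T^{-1/2}$, and use $\pi=1/(3T)$ in the mixture. Its coordinates have fourth moments $\lesssim1+\|\Gamma\|_{\max}^2/\pi\lesssim1$. The total variation distance is at most $1/3$, so the error probability is still at least $1/3$. ∎

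### A.3 Proof of Theorem 3.3

(i) Put $b=p\epsilon+s_2$, and note that $nb/s_1\le s_2\omega_D$. Apply Lemma A.1 to $L_1$ with $Z=Z_1=\widehat\Sigma-\Sigma+L_2+\Sigma_u$. This is allowed, because $\|Z\|_\infty\lesssim p\epsilon+n=o(s_1)$. Since $\|Z\|\lesssim b$, the error $\Delta=\widehat L_1-L_1$ satisfies
$$\|\Delta\|\lesssim b\le s_1\omega_D/\kappa_2 .$$

Let $\ell_i=(L_2)_{ii}^{1/2}\le\sqrt d$. Within each group, $\sum_i\ell_i^2\le ds_2$. By the Cauchy–Schwarz inequality, row $i$ of $L_2$ has $\ell_1$ norm $\lesssim\ell_i\sqrt{ns_2}$. As $\|U\|_{2,\infty}\lesssim s_1^{-1/2}$, we get $z_i\lesssim(b+\ell_i\sqrt{ns_2})/\sqrt{s_1}$. The first inequality in (A.1) then gives
$$|\Delta_{ii'}|\lesssim\frac{b+(\ell_i+\ell_{i'})\sqrt{ns_2}}{s_1}\lesssim\omega_D .$$
Summing squares over the $j$th diagonal block $\Delta^j$, and over one of its rows, gives
$$\|\Delta^j\|_F\lesssim\frac{nb+ns_2}{s_1}\lesssim s_2\omega_D,\qquad
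\sqrt{s_2}\,\|\Delta^j\|_{2,\infty}\lesssim\frac{\sqrt{ns_2}\,(b+\sqrt{ns_2})}{s_1}\lesssim s_2\omega_D .$$

Now apply Lemma A.1 to $\Lambda^j\Lambda^{j\prime}$, with $Z_1$ the $j$th block of $\Sigma_u+\widehat\Sigma-\Sigma$ and $Z_2=-\Delta^j$. Uniformly in $j$,
$$\nu\lesssim m+n\epsilon+s_2\omega_D\lesssim s_2\omega_D=o(s_2).$$
Thus $\|\widehat L_2-L_2\|_{\max}\lesssim\omega_D$ and $\|\widehat L_2-L_2\|\lesssim s_2\omega_D$. It follows that the $R_{ii}$ lie in $[1/(2d),2d]$. For large $K$, Lemma A.3 therefore applies with $\delta\asymp\omega_D$.

(ii) Thresholding leaves the diagonal unchanged, so it is enough to bound $|R_{11}-\sigma_{u,11}|$ from below. We treat the two terms separately.

For the term $n/s_1$, take (A.7) with $N=1$ and $\alpha=n/(s_1+s_2)$, so that $g=s_2$. As a second model, take (A.7) with $N=1$ and $\alpha=0$, but replace each $\Lambda^j$, $j\ge2$, by a constant vector of squared norm $s_2$.

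The space spanned by $v_3$ and the coordinates of the first group is invariant under both covariance matrices. By (A.8), the two restrictions to this space coincide. On its complement, all eigenvalues are at most $1+s_2<s_1$. So the two models have the same leading eigenpair, the same first block of $\Sigma-\widehat L_1$, and the same $R_{11}$. Their values of $\sigma_{u,11}$ differ by $\alpha/(1+\alpha)\asymp n/s_1$, so the error is at least of this order in one of them.

For the term $m/s_2$, let $m_0=\lfloor m/2\rfloor$, and choose a multiple $N$ of $m_0$ in $[s_2/4,s_2/2]$. Take $B=\sqrt{s_1}\,v_3$, $\Lambda^1=\sqrt N\,v_1$, and the other $\Lambda^j$ as in the basic family. Let $\Sigma_u-I$ consist of all-ones diagonal blocks of size $m_0$ that tile $I_1$.

The leading eigenvector of $\Sigma$ is $v_3$, so $\widehat L_1$ vanishes on the first group. The leading eigenvector of the first block is $v_1$, with eigenvalue $N+1+m_0$. Hence $|R_{11}-\sigma_{u,11}|=(1+m_0)/N\asymp m/s_2$. ∎

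### A.4 Proof of Theorem 3.4

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{p/32}$ vectors $v\in\{\pm1\}^{p/4}$ with pairwise Hamming distances at least $p/32$. Let $f_l=e_{2l-1}-e_{2l}$ for $l\le p/2$, with the assets ordered by group. Each $f_l$ is orthogonal to every group indicator. Put
$$\rho=\frac1{20}\min\{1,(\vartheta\sqrt T)^{-1}\},\qquad w_v=\vartheta\sum_{l\le p/4}(f_l+\rho v_lf_{p/4+l}),\qquad B_v=\mathbf 1_p+w_v .$$
Then $\|w_v\|^2=\vartheta^2(1+\rho^2)p/2$ does not depend on $v$. The stated bounds on $B_v$ hold, and $\theta^2=\|w_v\|^2/(p+\|w_v\|^2)\asymp\vartheta^2$. For $v\ne\bar v$,
$$\vartheta^2\rho^2p/4\le\|w_v-w_{\bar v}\|^2\le2\vartheta^2\rho^2p .$$

Let $\Sigma_E=I+L_2$ and $\Sigma_v=\Sigma_E+B_vB_v'$. The number
$$\beta=1+B_v'\Sigma_E^{-1}B_v=1+\frac p{n+1}+\|w_v\|^2\le3\vartheta^2p$$
does not depend on $v$ either. By the Sherman–Morrison formula,
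$$(I-P_2)(\Sigma_{\bar v}^{-1}-\Sigma_v^{-1})(I-P_2)=(w_vw_v'-w_{\bar v}w_{\bar v}')/\beta .$$
Apply this to the unit vector $\sqrt{2/p}\sum_{l\le p/4}f_l$, whose inner product with every $w_v$ is $\vartheta\sqrt{p/2}$. We obtain
$$\|\Sigma_{\bar v}^{-1}-\Sigma_v^{-1}\|\ge\frac{\vartheta\sqrt{p/2}\,\|w_v-w_{\bar v}\|}{\beta}\ge\frac\rho9 .$$

Put $x=\Sigma_E^{-1/2}B_v$ and $z=\Sigma_E^{-1/2}B_{\bar v}$, so that $\|x\|^2=\|z\|^2=\beta-1$. The two covariance matrices have equal determinants. The Kullback–Leibler divergence for one observation is therefore
$$\frac{\|z\|^4-(x'z)^2}{2\beta}\le\|z\|^2-x'z=\frac12\|w_v-w_{\bar v}\|^2\le\vartheta^2\rho^2p .$$
For $T$ observations it is at most $p/400$. By Fano's inequality, any rule for identifying $v$ fails, under some $v$, with probability at least
$$1-\frac{p/400+\log2}{(p/32)\log2}\ge\frac12 .$$
An estimator at distance less than $\rho/18$ from $\Sigma_v^{-1}$ identifies $v$. The theorem follows with $c_0=1/360$. ∎
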